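# Trading observations for operator evaluations in black-box anytime-valid testing

Claude

*Autonomous unpublished manuscript*

## Abstract

The deep anytime-valid test (DAVT) of Pandeva, Forré, Ramdas and Shekhar checks whether two operators send the data to the same distribution. It uses the operators only by evaluating them, and is valid whatever they are. We determine the best expected sample size of such black-box tests when $k$ adaptive evaluations per observation are allowed, to first order as the level tends to zero.

For two black boxes and atomless data, the growth rate $G$ of the DAVT oracle cannot be beaten, but half of its evaluations are unnecessary. For invariance of an atomless law $P$ under an injective operator $T$, the optimal rate is $\inf_Q\{\mathrm{KL}(P\|Q)+kD_\infty(TQ\|Q)\}$. This is at most $G+\sqrt{2kG}$, and the constant is sharp. Thus DAVT can be improved quadratically at its own evaluation budget, and no further. The formula extends to generators of amenable groups. For a group with property (T) it fails, and betting on one observation at a time is polynomially suboptimal.

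## 1 Introduction

Let $Z_1,Z_2,\ldots$ be i.i.d. with law $P$ on an uncountable standard Borel space $\mathcal Z$, and write $TP$ for the law of $T(Z_1)$. Given Borel operators $T_1,\ldots,T_r$ with values in a standard Borel space, we consider two problems:

$$
\begin{aligned}
&\text{comparison (C):}&&T_i:\mathcal Z\to\mathcal W,&&H_0:\ T_1P=\cdots=T_rP;\\
&\text{invariance (I):}&&T_i:\mathcal Z\to\mathcal Z,&&H_0:\ T_iP=P\ \text{ for all }i.
\end{aligned}
$$

Pandeva et al. (2024) introduced (C) with $r=2$ as a common form of many nonparametric problems. They cover (I) by taking one operator to be the identity. Their test multiplies the payoffs $1+g(T_1Z_t)-g(T_2Z_t)$ for a learned function $g$. With an unrestricted model class, its oracle has growth rate

$$
G=\sup_{\|g\|_\infty<1/2}\mathbb E_P\log\big(1+g(T_1Z)-g(T_2Z)\big). \tag{1}
$$

They prove type-I error control and, under a condition on the learner, consistency. They leave the expected stopping time open.

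In their framework an operator can be a large neural network or an adversarial attack. We can evaluate such an operator, at a cost, but we cannot describe its null distributions. So we ask how well a test can do if evaluation is its only access to the operators.

**Contributions.** Our main result is the exact first-order trade-off between observations and evaluations. Theorem 4.2 is a lower bound for tests that may evaluate anywhere, adaptively. It assumes atomless data and, for (I), a condition on the orbits. Theorem 4.3 matches it, for each budget, with one test that knows neither the data law nor the operators.

Theorem 4.4 then measures how far DAVT can be improved. In (C) with two operators, its oracle already uses the fewest observations. In (I) with one operator, there are alternatives for which its sample size $\log(1/\alpha)/G$ falls to about $\log(1/\alpha)/\sqrt{2G}$, still with one evaluation per observation. As $G\to0$, this is the largest gain possible under our assumptions.

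Finally, Theorem 5.1 shows that amenability cannot be dropped from the lower bound for groups.

## 2 Motivating Applications

**Example 2.1 (Adversarial attacks).** Let $T_1$ be a feature map, and let $T_2,\ldots,T_r$ apply different attacks before that map. Problem (C) asks whether any attack changes the distribution of the features. We show that one evaluation per observation achieves the best rate, whatever $r$ is.

**Example 2.2 (Steady states).** Let $T$ be one step of a deterministic simulator. Problem (I) asks whether the observed population is in equilibrium. A test may advance every observation by one step, as DAVT does, or follow a few observations for a long time.

**Example 2.3 (A small rotation).** Let $T(x)=x+1$ on the circle $\mathbb R/2\ell\mathbb Z$, for an integer $\ell\ge1$, and let $P$ be uniform on $[0,\ell)$. Then $G=\log(1+1/\ell)$, while the optimal rate with one evaluation per observation is $\sqrt{2/\ell}+O(1/\ell)$. For a rotation by one degree ($\ell=180$), the optimal rate exceeds $15G$.

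## 3 Related Work

Our tests follow the betting principle of Shafer (2021). For a fully specified null, Larsson et al. (2025) establish the duality between log-optimal e-variables and reverse information projections. Our duality step is of the same kind. Optimal stopping times for general nulls are studied by Agrawal et al. (2026) and Degenne and Serré (2026). These results put no price on access to the null.

Ramdas (2026) finds the optimal two-sample rate and shows that additive payoffs can fall short of it. That improvement uses independence within pairs, which a black box does not guarantee. Koning (2023) derives optimal and Monte Carlo e-values for a known compact group. Forré and Brenner (2026) bound the loss from using a fixed number of null simulations per observation. We know of no earlier exact trade-off for (C) or (I).

Several of our tools are borrowed. Adaptive choice of experiments goes back to Chernoff (1959). Xu et al. (2024) and Csillag et al. (2025) use random queries with inverse-probability weights in e-processes. Our invariance bet combines the telescoping argument behind the lemma of Kac (1947) with the random-walk estimator of a Neumann series (Forsythe and Leibler, 1950). Hiding a change on a rare set, or in a large finite sample, is familiar from Barber (2020) and Kim and Barber (2023). Our use of level sets follows Namioka (1964).

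## 4 Methodology

**Definition 4.1.** A *black-box test* takes one of three actions at each step, as a Borel function of a random seed and its history. It draws an observation, or submits a query $(i,x)$ and receives $T_i(x)$, or stops and rejects. It has *level* $\alpha$ if it rejects with probability at most $\alpha$ for every pair (data law, operators) satisfying $H_0$. It has *budget* $k$ if the number of queries never exceeds $k$ times the number of observations so far.

We write $N$ and $M$ for the total numbers of observations and queries. With any learner, DAVT is a level-$\alpha$ black-box test.

**The optimal rates.** Let $|\nu|$ be the mass of a measure $\nu$, and let $\bigvee_i\nu_i$ be the smallest measure dominating every $\nu_i$. For a probability $Q$, put

$$
L(Q)=\log\Big|\bigvee_iT_iQ\Big|,\qquad 
\Delta(Q)=\inf\{c\ge0:\ T_iQ\le e^cQ\text{ for all }i\}.
$$

The first quantity is the maximal leakage (Issa et al., 2020) from $i$ to $T_i(Z)$. For $r=2$ it equals $\log(1+\mathrm{TV}(T_1Q,T_2Q))$. The second is the max-divergence $\max_iD_\infty(T_iQ\|Q)$. Define

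$$
\begin{aligned}
R_{\rm C}(k)&=\inf_Q\{\mathrm{KL}(P\|Q)+\min(k,1)\,L(Q)\},\\
R_{\rm I}(k)&=\inf_Q\{\mathrm{KL}(P\|Q)+k\,\Delta(Q)\},
\end{aligned} \tag{2}
$$

where $Q$ ranges over all probabilities on $\mathcal Z$. We write $R(k)$ for whichever rate applies.

An alternative in (C) is *regular* if $P$ is atomless. An alternative in (I) is *regular* if one of the following holds.

- **(a)** There is one operator $T$, every $T^jP$ with $j\ge0$ is atomless, and $P$-almost every point is periodic or has an infinite forward orbit.
- **(b)** $P$ is atomless, and the $T_i$ are bijections that generate an amenable group.

Condition (a) holds if $P$ is atomless and $T$ is injective. Condition (b) covers finite and abelian groups. Some restriction on atoms is natural, since an evaluation at an atom can be reused.

**Theorem 4.2 (Lower bound).** *Suppose a level-$\alpha$ black-box test has finite $\mathbb EN$ and $\mathbb EM$ under a regular alternative. For every $Q$ for which the divergences below are finite,*

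$$
\begin{aligned}
\text{in (C):}\quad&\mathbb EN\cdot\mathrm{KL}(P\|Q)+\min(\mathbb EN,\mathbb EM)\,L(Q)\ge\log(1/\alpha),\\
\text{in (I):}\quad&\mathbb EN\cdot\mathrm{KL}(P\|Q)+\mathbb EM\cdot\Delta(Q)\ge\log(1/\alpha).
\end{aligned}
$$

*In particular, a test with budget $k$ has $\mathbb EN\ge\log(1/\alpha)/R(k)$.*

**Oracle bets.** A bet has finitely many actions $\omega$. Each action has a term $f_\omega(z)\ge0$ that can be computed with $|\omega|$ queries, and $\sum_\omega\mathbb Ef_\omega(Z)\le1$ under every null. After seeing $Z$, we draw one action from a fixed positive distribution $w(\cdot\mid Z)$ and return the score

$$
S=f_\omega(Z)/w(\omega\mid Z).
$$

Thus $\mathbb ES\le1$ under every null, for any $w$.

For (C), choose $s\in[0,1]$ and functions $a_1,\ldots,a_r\ge0$ on $\mathcal W$ that sum to one. The terms are

$$
f_\varnothing=1-s,\qquad f_i(z)=s\,a_i(T_iz), \tag{3}
$$

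with costs zero and one. Their null expectations sum to one.

For (I), choose a depth $D$ and functions $a_0,\ldots,a_r\ge0$ on $\mathcal Z$ that sum to one. The actions are words $\omega=(i_1,\ldots,i_n)$ with $0\le n\le D$. With $z_0=z$ and $z_j=T_{i_j}z_{j-1}$, set

$$
f_\omega(z)=a_0(z)\prod_{j=1}^na_{i_j}(z_j). \tag{4}
$$

To check validity, let $A\varphi=\sum_{i\ge1}(a_i\varphi)\circ T_i$, so that $\sum_{|\omega|=n}f_\omega=a_0A^n1$. Under the null, $\mathbb EA\varphi=\mathbb E(1-a_0)\varphi$. Hence $\mathbb Ea_0A^n1=\mathbb EA^n1-\mathbb EA^{n+1}1$, and the sum over $n$ is at most one.

Now charge $c\ge0$ per query and put $\beta=e^{-c}$. If $w(\omega\mid z)$ is proportional to $\beta^{|\omega|}f_\omega(z)$ for the true operators, then

$$
\log S-c|\omega|=\log\sum_{\omega'}\beta^{|\omega'|}f_{\omega'}(Z). \tag{5}
$$

For example, take $r=2$, $c=0$, $s=1$ and $a_1=\frac12+g$ in (3). Then $S$ equals the DAVT payoff, although only one operator is evaluated.

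**Data-driven sequential test.** The oracle knows the best $a$ and $w$. Our test learns them by alternating short trial phases with long betting phases, and rejects when its wealth reaches $1/\alpha$. Appendix A.2 gives the schedule.

**Theorem 4.3 (Matching test).** *In either problem and for each $k>0$, there is a wealth process with budget $k$ that starts at one and is a nonnegative supermartingale under every null. Under every alternative, regular or not, $R(k)>0$, the resulting level-$\alpha$ test has $\mathbb EN<\infty$, and*

$$
\limsup_{\alpha\to0}\frac{\mathbb EN}{\log(1/\alpha)}\le\frac1{R(k)}.
$$

We can now compare the optimal rates with (1).

**Theorem 4.4 (The largest gain over DAVT).**

1. *In (C) with $r=2$, we have $R_{\rm C}(k)=G$ for all $k\ge1$.*
2. *In (I) with $r=1$, let $G$ refer to the pair $(T,\mathrm{id})$. Then $R_{\rm I}(1)\ge G$, and for every $k>0$,*
$$R_{\rm I}(k)\le G+\sqrt{2kG}.$$
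3. *In Example 2.3, $G=\log(1+1/\ell)$. For fixed $k$ and $\ell\to\infty$, we have $R_{\rm I}(k)=\sqrt{2kG}+O(G)$.*

**Remark 4.5.** DAVT remains valid if the identity is replaced by any other operator. By Theorem 4.2 and part 1, it therefore needs at least $\log(1/\alpha)/G$ observations in expectation on atomless data, with any learner. The quadratic gain comes from using the fact that one operator is the identity.

**Remark 4.6.** For several operators, Pandeva et al. (2024, Section 5) average their payoffs. This takes $r$ evaluations and has growth at most $\log2$. If the laws $T_iP$ are mutually singular, (3) gives growth $\log r$ with one evaluation: take $s=1$, $w$ uniform, and $a_i$ the indicators of a partition separating these laws.

## 5 Extension to Nonamenable Groups

The lower bound for (I) hides independent changes of the operators in finite pieces of orbits. Amenability supplies those pieces. Without it, the formula can fail by an unbounded factor.

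**Theorem 5.1.** *There are constants $r$ and $C$ such that, for every large integer $m$, problem (I) has an alternative with atomless $P$ and $r$ bijections satisfying the following.*

1. *$R_{\rm I}(1)\le1/m$.*
2. *Let $S\ge0$ be computed from one observation and $M$ adaptive queries, with mean at most one under every null. Under this alternative, $\mathbb E\log S\le\mathbb EM/m$.*
3. *There are level-$\alpha$ black-box tests with budget one, tailored to this alternative, for which $\limsup_{\alpha\to0}\mathbb EN/\log(1/\alpha)\le Cm^{2/3}$.*

Given the past, each factor of DAVT and each bet of Section 4 is a score as in part 2. At budget one, such scores lose a factor of order at least $m^{1/3}$ in growth rate.

## 6 Discussion

For regular alternatives, (2) gives the best first-order sample size at every evaluation budget. Three limits should be kept in mind. We charge only for observations and operator evaluations, and our learner is an existence construction, not a practical training method. The lower bound concerns tests that are valid for all operators, so trusted structural knowledge can beat it. We also do not know the exact rate for nonamenable groups.

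## A Deferred Proofs

Fix refining sequences of finite partitions that generate the Borel sets of $\mathcal Z$ and $\mathcal W$. In (C), let $\mu=P$. In (I), let $\mu$ be a mixture, with positive weights, of the images of $P$ under all finite words in the $T_i$, including the empty word. Then $P\ll\mu$, and in (I) also $T_i\mu\ll\mu$.

### A.1 Proof of Theorem 4.2

**Reductions.** We may assume $Q\ll\mu$. Indeed, write the absolutely continuous part of $Q$ as $s\bar Q$, with $\bar Q$ a probability. Then

$$\mathrm{KL}(P\|\bar Q)=\mathrm{KL}(P\|Q)+\log s,\qquad L(\bar Q)\le L(Q)-\log s.$$

In (I), $T_i\bar Q\ll\mu$ gives $\Delta(\bar Q)\le\Delta(Q)$. So passing to $\bar Q$ does not increase either left-hand side in the theorem. By regularity, $Q$ is now atomless.

Let $\mathbb E_Q$ refer to the test run on data from $Q$ with the true operators. We will prove

$$
\alpha\ge\mathbb E_Q\big[\theta^N\beta^M;\ \text{reject}\big] \tag{6}
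$$

for $(\theta,\beta)=(e^{-L(Q)},1)$ and $(1,e^{-L(Q)})$ in (C), and for $(1,e^{-\Delta(Q)})$ in (I). A change of measure turns (6) into

$$
\alpha\ge\mathbb E_P\Big[\theta^N\beta^M\prod_{t\le N}\frac{dP}{dQ}(Z_t)^{-1}\Big].
$$

Jensen's inequality and Wald's identity then give the theorem.

If $L(Q)=0$ in (C), or $\Delta(Q)=0$ in (I), then $Q$ is null for the true operators and (6) is immediate. Otherwise we construct random null pairs. Each construction uses the fact that a rejecting run still rejects if its observations and answers are unchanged.

**Comparison: paying for observations.** Put $\sigma=\bigvee_iT_iQ$ and $\theta=1/|\sigma|$. Identify $\mathcal Z$ with $[0,1]^2$ and choose a uniformly random slice $\{U\}\times[0,1]$. Almost surely it is $Q$-null.

Let $Q'$ mix $Q$, with weight $\theta$, and the uniform law on the slice. Redefine $T_i$ on the slice so that it maps this uniform law to $(\sigma-T_iQ)/(|\sigma|-1)$. Every modified operator maps $Q'$ to $\theta\sigma$, so the new pair is null.

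The finitely many queries of a rejecting run on data from $Q$ miss the slice almost surely. Each of its observations is retained under $Q'$ with probability $\theta$, independently. This proves (6).

**Comparison: paying for queries.** Fix $\beta<1/|\sigma|$, and let $W_0$ be the set of atoms of $\sigma$. Label the query $(i,x)$ by the cell of $T_ix$ in the $j$th partition of $\mathcal W$ if $T_ix\notin W_0$. Otherwise label it by the cell of $x$ in the $j$th partition of $\mathcal Z$. Declare each label open independently with probability $\beta$. Put

$$
O_i=\{x:(i,x)\text{ has an open label}\},\qquad \sigma'=\bigvee_iT_i(Q|_{O_i}).
$$

The largest cell mass of a finite atomless measure tends to zero. By Chebyshev's inequality, the fraction of its mass in open cells tends to $\beta$ in probability. Off $W_0$, the measure $\sigma'$ is $\sigma$ restricted to the open cells. For $y\in W_0$, the same fact applied to each $Q|_{T_i^{-1}y}$ gives $\sigma'\{y\}\to\beta\sigma\{y\}$. Since $\sigma'\le\sigma$, it follows that $|\sigma'|\to\beta|\sigma|<1$ in probability.

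When $|\sigma'|<1$, choose a probability $\sigma''\ge\sigma'$. As $Q$ is atomless, we can redefine $T_i$ off $O_i$ to map $Q|_{O_i^c}$ to $\sigma''-T_i(Q|_{O_i})$. Then $Q$ is null for the new operators.

The $M$ queries of a run all have open labels with probability at least $\beta^M$. Hence

$$\mathbb E_Q[\beta^M;\text{reject}]\le\alpha+\mathbb P(|\sigma'|\ge1).$$

Let $j\to\infty$ and then $\beta\uparrow1/|\sigma|$.

**Invariance: clusters.** Put $c=\Delta(Q)$ and $\beta=e^{-c}$. A *cluster* is a random finite set $C\subset\mathcal Z$, with permutations $\tau_1,\ldots,\tau_r$ of $C$ and a point $Z\sim Q$. We require that $Z$ is uniform on $C$ given $(C,\tau)$, and that $\mathbb P(x\in C)=0$ for each fixed $x$. A *defect* is a query $(i,x)$ with $x\in C$ and $\tau_ix\ne T_ix$.

Run the test, with the true operators, on the points $Z_t$ of i.i.d. clusters. We claim that

$$
\alpha\ge\mathbb P(\text{reject, and no query is a defect of clusters }1,\ldots,N). \tag{7}
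$$

To see this, take $B$ independent clusters, which are almost surely disjoint. Replace $T_i$ by $\tau_i$ on each of them. The average of their uniform laws is invariant under the new operators.

With probability at least $1-n^2/B$, the first $n$ draws from this average come from distinct clusters. Given that event, these clusters and their drawn points are i.i.d. copies of $(C,\tau,Z)$. A run with the true operators that rejects after $n'\le n$ observations is independent of all clusters except the first $n'$ drawn. It therefore almost surely queries none of the others. So the event in (7), intersected with $\{N\le n\}$, has probability at most $\alpha+n^2/B$. Let $B\to\infty$ and then $n\to\infty$.

The orbits of the $Z_t$ (forward orbits in case (a)) are almost surely disjoint, by atomlessness. Given the seed and the points $Z_t$, the queries are fixed and the clusters are independent. Thus (6) follows from (7) if, for every finite set of queries with $n$ members in the orbit of $Z$,

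$$
\mathbb P(\text{the set contains no defect}\mid Z)\ge\beta^n. \tag{8}
$$

**Case (a).** The probability $\nu=(Q-\beta TQ)/(1-\beta)$ satisfies $Q=(1-\beta)\sum_{j\ge0}\beta^jT^j\nu$. Draw $X\sim\nu$ and, independently, two independent variables $I,J$ with masses $(1-\beta)\beta^j$ on $j\ge0$. Then $Z=T^IX$ has law $Q$.

Since $\nu\ll\mu$, almost surely $X$ has a minimal period $p$ or an infinite orbit, in which case we put $p=\infty$. Cut $\{0,\ldots,I+J\}$ into consecutive blocks of length $p$, the last possibly shorter. Let $C$ consist of the points $T^uX$ with $u$ in the block containing $I$, and let $\tau$ cycle through them in order.

Given $X$ and $I+J$, the index $I$ is uniform. Also, every $T^u\nu$ is atomless. So this is a cluster. A block of length $p$ has no defect. Otherwise $J<p$, and the only possible defect is at $T^JZ$. The points $T^jZ$ with $j<p$ are distinct, and $J$ is independent of $Z$. Hence $n$ queries hit the defect with probability at most $\mathbb P(J<n)=1-\beta^n$. This proves (8).

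**Case (b).** We use the theorem of Ornstein and Weiss (1980) and Connes et al. (1981). For a Borel action of a countable amenable group and any probability, the orbit relation on some invariant set of full measure is an increasing union of Borel equivalence relations $E_j$ with finite classes.

Disintegrate $Q$ over the classes of $E_j$, and let $q(x)$ be the conditional mass of $x$ in its class. Since $Q(T_iB)\ge\beta Q(B)$ for all Borel $B$, almost every class satisfies $q(T_ix)\ge\beta q(x)$ whenever it contains both points.

Draw $Z\sim Q$ and an independent uniform $U\in(0,1)$, and set

$$C=\{x:\ x\,E_j\,Z,\ q(x)>Uq(Z)\}.$$

Given the class and the threshold $Uq(Z)$, the point $Z$ is uniform on $C$. Extend $T_i$ from $C\cap T_i^{-1}C$ to a permutation $\tau_i$ of $C$, using a fixed Borel order. This gives a cluster.

Suppose $x$ and $T_ix$ lie in the class of $Z$. Then $(i,x)$ is a defect only if $q(T_ix)\le Uq(Z)<q(x)$. This confines the exponential variable $-\log U$ to an interval of length at most $c$. A union of $n$ such intervals has probability at most $1-e^{-cn}$. So for each finite query set, (8) holds for all large $j$. Fatou's lemma applied to (7) gives (6). ∎

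### A.2 Proof of Theorem 4.3

Call a bet *simple* if $s$, $a$ and $w$ take positive rational values, $s<1$, and $a,w$ are constant on the cells of one of the fixed partitions. There are countably many simple bets. Each has a log-score bounded uniformly over all operators.

Fix an alternative. The *growth* of a bet is $\mathbb E\log S$, and its *cost* is $\mathbb E|\omega|$. For $c\ge0$ put $\beta=e^{-c}$ and

$$
V(c)=\begin{cases}\inf_Q\{\mathrm{KL}(P\|Q)+(L(Q)-c)^+\}&\text{in (C)},\\ \inf\{\mathrm{KL}(P\|Q):\Delta(Q)\le c\}&\text{in (I)}.\end{cases}
$$

In both problems, $R(k)=\inf_{c\ge0}\{V(c)+kc\}$. We first prove

$$
\sup_{\text{simple bets}}(\text{growth}-c\cdot\text{cost})\ge V(c). \tag{9}
$$

**A minimax inequality.** Extend $\mathrm{KL}(P\|Q)=\mathbb E_P\log(dP/dQ)$ to finite measures $Q$. Let $\mathcal F\subset L^\infty(\mu)$ be convex and weak\* compact, with $1\in\mathcal F$. Let $\mathcal F^+$ consist of its positive members that are bounded away from zero. Then

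$$
\sup_{F\in\mathcal F^+}\mathbb E_P\log F\ \ge\ \inf_Q\Big\{\mathrm{KL}(P\|Q)-1+\sup_{F\in\mathcal F}\int F\,dQ\Big\}, \tag{10}
$$

where $Q\ll\mu$ ranges over finite measures with finite divergence.

Indeed, the expression is convex in $Q$, and affine and continuous in $F$ on a compact convex set. The minimax theorem of Fan (1953) therefore allows us to exchange the infimum and the supremum. If $\mu(F<0)>0$, the measures $P+t\mu|_{\{F<0\}}$ send the expression to $-\infty$. If $F\ge0$, the choice $dQ=dP/(F+\varepsilon)$ makes it at most $\mathbb E_P\log(F+\varepsilon)$. Since $(F+\varepsilon)/(1+\varepsilon)\in\mathcal F^+$, letting $\varepsilon\to0$ proves (10).

The classes $\mathcal F$ used below are weak\* compact because composition with $T_i$ is the adjoint of pushforward on $L^1$.

**Duality for comparison.** Take the functions $F=1-s+\beta\sum_i\varphi_i\circ T_i$, where $\varphi_i\ge0$ and $\sum_i\varphi_i=s\in[0,1]$. These are the sums in (5) for the bets (3). With $\bar Q=Q/|Q|$,

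$$\sup_F\int F\,dQ=|Q|\exp\big((L(\bar Q)-c)^+\big).$$

By $x-1\ge\log x$, the right side of (10) is at least $V(c)$.

**Duality for invariance.** For $H\in\mathbb N$, let $\mathcal F_H$ consist of the functions

$$F=1+\sum_{i=1}^r(\beta\,h_i\circ T_i-h_i),\qquad 0\le h_i\le H.$$

We claim that

$$
u:=\sup_H\sup_{F\in\mathcal F_H^+}\mathbb E_P\log F\ \ge\ V(c). \tag{11}
$$

Assume $u<\infty$. The functionals

$$K(Q)=\mathrm{KL}(P\|Q)-1+|Q|,\qquad\Psi(Q)=\sum_i|(\beta T_iQ-Q)^+|$$

are convex and nonnegative. By (10), there are $Q_H$ with $K(Q_H)+H\Psi(Q_H)\le u+1/H$. Their masses are bounded, since $K(Q)\ge|Q|-1-\log|Q|$.

Every sequence of nonnegative functions has convex combinations of its tails that converge almost everywhere (Delbaen and Schachermayer, 1994, Lemma A1.1). We thus get measures $Q'_n$ whose $\mu$-densities converge to that of a finite measure $Q$, with $\limsup K(Q'_n)\le u$ and $\Psi(Q'_n)\to0$.

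In terms of densities, $K$ is the integral of $p\log(p/q)-p+q\ge0$. Fatou's lemma gives $K(Q)\le u$. Along a subsequence, the densities of $(\beta T_iQ'_n-Q'_n)^+$ tend to zero almost everywhere. Fatou's lemma for the positive operator $T_i$ then gives $\beta T_iQ\le\liminf\beta T_iQ'_n\le Q$, as densities. Hence $V(c)\le\mathrm{KL}(P\|Q/|Q|)\le K(Q)\le u$, proving (11).

To turn $F\in\mathcal F_H^+$ into a bet, set

$$
b=F+\sum_ih_i=1+\beta\sum_ih_i\circ T_i,\qquad a_0=F/b,\qquad a_i=h_i/b,
$$

and define $a$ arbitrarily on the exceptional $\mu$-null set. Then $\beta Ab=b-1\le\vartheta b$, where $\vartheta=rH/(1+rH)<1$. Iterating gives

$$
\sum_{|\omega|\le D}\beta^{|\omega|}f_\omega=a_0\big(b-(\beta A)^{D+1}b\big)\ge(1-\vartheta^{D+1})F.
$$

So the bets (4) lose an arbitrarily small amount when $D$ is large.

**Passing to simple bets.** In either problem, mix $a$ with the uniform vector, and $s$ with $1/2$, with weight $\delta$. Each term becomes bounded away from zero and is at least $(1-\delta)^{D+1}$ times its old value, with $D=1$ in (C). Choose $w$ as in (5); it too is bounded away from zero. Approximate these parameters by simple ones with a common positive lower bound, almost everywhere for $\mu$ on $\mathcal Z$ and for $\sum_iT_iP$ on $\mathcal W$. Bounded convergence, followed by $\delta\to0$, proves (9).

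**Enforcing the budget.** Let $\rho(k)$ be the supremum of the growth of finite random mixtures of simple bets and the free score $1$, subject to cost less than $k$. Rational mixing weights suffice. The function $\rho$ is concave and nondecreasing on $(0,\infty)$. If $\rho(k)$ is finite, let $c\ge0$ be a supergradient at $k$. Every simple bet then has $\text{growth}-c\cdot\text{cost}\le\rho(k)-ck$. By (9), $\rho(k)\ge V(c)+ck\ge R(k)$.

A *block* first draws $b$ observations. It applies a fixed rational mixture to them in order, for as long as its remaining allowance out of $kb$ queries covers the most expensive action. It returns the product of the scores.

A block respects the budget, and its score has null mean at most one. If the mixture has cost less than $k$, all $b$ observations are used with probability tending to one as $b\to\infty$. We therefore have a countable list of blocks, independent of the alternative, whose expected log-scores per observation have supremum at least $R(k)$.

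**The test.** In epoch $e=1,2,\ldots$, call a block eligible if its index, its length and the bound on its absolute log-score are all at most $e$.

1. Try each eligible block $e^3$ times, without changing the wealth.
2. Select the eligible block, if there is one, with the largest average log-score per observation. Let $b$ be its length.
3. Play it $\lfloor e^6/b\rfloor$ times, multiplying the wealth by each score.
4. Draw and discard observations so that the epoch uses exactly $e^5+e^6$.

**Type-I error control.** Each block that is played is chosen from past data. The wealth is thus a nonnegative supermartingale under every null, and Ville's inequality gives level $\alpha$.

**Stopping time.** If $R(k)=0$, Pinsker's inequality gives laws $Q\to P$ in total variation with $L(Q)\to0$ in (C), or $\Delta(Q)\to0$ in (I). Since $\mathrm{TV}(T_iQ,T_jQ)\le\exp(L(Q))-1$ and $\mathrm{TV}(T_iQ,Q)\le\Delta(Q)$, the null would hold. So $R(k)>0$.

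Fix $0<\gamma<R(k)$. By Hoeffding's inequality, each trial average in epoch $e$ errs by more than $\varepsilon$ with probability at most $2\exp(-e\varepsilon^2/2)$. The same bound holds for the average in step 3. Hence, for some $\delta>0$, epoch $e$ adds at least $\gamma(e^5+e^6)$ to the log-wealth except with probability $O(\exp(-\delta e))$. It never subtracts more than $e^7$.

Let $n_U\sim U^7/7$ be the number of observations after epoch $U$. Use the worst-case bound for epochs $e\le\sqrt U$, and the probability bound for the rest. The log-wealth at time $n_U$ is then at least $\gamma n_U-O(U^4)$, except with probability $O(\exp(-\delta\sqrt U))$. Summing tail probabilities gives $\mathbb EN<\infty$ and $\mathbb EN\le(1+o(1))\log(1/\alpha)/\gamma$. Let $\gamma\uparrow R(k)$. ∎

### A.3 Proof of Theorem 4.4

We use the standard inequality, valid for bounded $F\ge0$,

$$
\mathbb E_P\log F\le\mathrm{KL}(P\|Q)+\log\int F\,dQ. \tag{12}
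$$

By shifting and shrinking $g$, the supremum in (1) may be taken over functions with values in any closed interval of length one.

**Part 1.** For $r=2$ and $c=0$, the comparison class in Appendix A.2 consists of the functions $1+\varphi_1\circ T_1-\varphi_1\circ T_2$ with $0\le\varphi_1\le1$. Thus $G\ge V(0)=R_{\rm C}(1)$. Conversely, these functions satisfy $\int F\,dQ\le1+\mathrm{TV}(T_1Q,T_2Q)$, so (12) gives $G\le R_{\rm C}(1)$.

**Part 2.** Since $\log(1+\mathrm{TV}(TQ,Q))\le\Delta(Q)$, part 1 gives $G\le R_{\rm I}(1)$. For the upper bound it suffices to prove

$$
V(c)\le\Big(1+\frac1{2c}\Big)G\qquad(c>0), \tag{13}
$$

and to minimize $G+G/(2c)+kc$ over $c$.

Put $\zeta=2c/(1+2c)$. Suppose $(h_j)_{j\ge0}$ is bounded and nonnegative, and $F_j=1+\beta h_{j+1}-h_j\ge0$. We claim that

$$
\sum_{j<n}(F_j^\zeta-1)\le1\qquad\text{for all }n. \tag{14}
$$

Given (14), take any $F$ in (11) and define

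$$g(z)=\sup_{n\ge0}\sum_{j<n}\big(F(T^jz)^\zeta-1\big).$$

Then $0\le g\le1$ and $F^\zeta\le1+g-g\circ T$ hold $\mu$-almost everywhere. Using $-g$ in (1) gives $\zeta\,\mathbb E_P\log F\le G$, and (11) gives (13).

To prove (14), fix an integer $d\ge1$. We may assume $n\ge d$, since setting $h_{-1}=\beta h_0$ prepends a term $F_{-1}=1$. Let $q_j=1$ for $j<n-d$, and $q_{n-d+i}=\beta^i$ for $i\ge0$. Because $q_{j+1}\ge\beta q_j$, summation by parts gives

$$\sum_{j\ge0}q_jF_j\le\sum_{j\ge0}q_j=n-d+\frac1{1-\beta}.$$

The weighted AM–GM inequality gives $F_j^\zeta\le\zeta q_jF_j+(1-\zeta)q_j^{-2c}$. So the left side of (14) is at most $\Phi/(1+2c)$, where

$$
\Phi=2c\Big(\frac1{1-\beta}-d\Big)+\sum_{i<d}\big(e^{2c^2i}-1\big).
$$

If $c\ge1/2$, choose $d=1$. Then $\Phi=2c/(e^c-1)\le2\le1+2c$.

If $c<1/2$, choose $d=\lceil1/c\rceil$ and write $cd=1+t$ with $0\le t<c$. We use three elementary bounds:

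$$
\frac{2c}{1-\beta}\le2+c+\frac{c^2}6,\qquad e^x-1\le x+0.72x^2\ \ (0\le x\le1),\qquad \sum_{i<d}i^2\le\frac{(d-1/2)^3}3.
$$

Since $cd-c/2\le5/4$, they give

$$
\Phi\le1+t^2-ct+\frac{c^2}6+0.96\,c\,(cd-c/2)^3\le1+\frac c{12}+\frac{15c}8<1+2c.
$$

This proves (14).

**Part 3.** Taking $Q=P$ in part 1 gives $G\le\log(1+1/\ell)$. The function $g(x)=\min(\lfloor x\rfloor,\ell)/\ell$ on $[0,2\ell)$ gives equality.

Fix $1/\ell\le c\le1/2$, put $d=\lfloor1/c\rfloor$, and let $\Delta(Q)\le c$. Index the unit cells of the circle by $0,\ldots,2\ell-1$. Let $F=1$ on the cells before $\ell-d$, let $F=\beta^{-i}/(d(1-\beta))$ on cell $\ell-d+i$ for $0\le i<d$, and let $F=0$ elsewhere.

Write the $Q$-mass of cell $\ell-d+i$ as $\beta^iy_i$, for $0\le i<\ell+d$. The $y_i$ are nondecreasing. Let $I$ be geometric, with $\mathbb P(I\ge i)=\beta^i\ge1-i/d$. Then $\min(I,d-1)$ stochastically dominates the uniform law on $\{0,\ldots,d-1\}$. Therefore

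$$
\sum_{i<\ell+d}\beta^iy_i\ \ge\ \frac{1-\beta^\ell}{1-\beta}\,\mathbb Ey_{\min(I,d-1)}\ \ge\ \frac{1-\beta^\ell}{d(1-\beta)}\sum_{i<d}y_i.
$$

It follows that $\int F\,dQ\le1/(1-\beta^\ell)$. Since $d(1-\beta)\le1$, we also have $\mathbb E_P\log F\ge cd(d-1)/(2\ell)$. By (12),

$$
V(c)\ge\frac1{2c\ell}-\frac3{2\ell}+\log(1-e^{-c\ell}).
$$

Suppose $\ell\ge8\max(k,1/k)$. Apply this bound for $c$ between $c_0=(8k\ell)^{-1/2}$ and $c_1=(2/(k\ell))^{1/2}$. For $c<c_0$ use $V(c)\ge V(c_0)$, and for $c>c_1$ use $V(c)\ge0$. This gives

$$
R_{\rm I}(k)\ge\sqrt{\frac{2k}\ell}-\frac3{2\ell}+\log\Big(1-e^{-\sqrt{\ell/(8k)}}\Big).
$$

With part 2, this proves the claim. For $k=1$ and $\ell=180$, the right side exceeds $0.088$, while $G<0.0056$. ∎

### A.4 Proof of Theorem 5.1

**The alternative.** The group $SO(5)$ has a countable dense subgroup $\Gamma$ with property (T) (Margulis, 1980; Sullivan, 1981). Thus there are a finite set $\Sigma\subset\Gamma$ and $\kappa>0$ such that, in every unitary representation $\pi$ of $\Gamma$,

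$$
\max_{s\in\Sigma}\|\pi(s)\xi-\xi\|\ge\kappa\|\xi-\Pi\xi\|, \tag{15}
$$

where $\Pi$ projects onto the invariant vectors (Bekka et al., 2008). Let $\lambda$ be the uniform law on the sphere $\mathbb S^4$. By density, every finite $\Gamma$-invariant measure on $\mathbb S^4$ is a multiple of $\lambda$.

Take $\mathcal Z=\mathbb S^4\times\mathbb Z_m$. The $r=|\Sigma|+1$ operators are the rotations $(x,j)\mapsto(sx,j)$ and the shift $(x,j)\mapsto(x,j+1)$. Let $P=\lambda\otimes p$, where $p_j\propto2m-j$ for $0\le j<m$.

**Parts 1 and 2.** We have $\log(p_j/p_{j+1})\le1/m$ for all $j\in\mathbb Z_m$. Hence $R_{\rm I}(1)\le\Delta(P)\le1/m$.

Draw $Z=(x,j)\sim P$ and an independent uniform $U$. Let $J$ be the last index with $p_J>Up_j$. Given $J$, the law of $Z$ is $\lambda\otimes\mathrm{Unif}\{0,\ldots,J\}$. This law is null once the shift is redirected from layer $J$ to layer $0$.

Given $Z$, a fixed query is affected only if $-\log U$ lies in an interval of length at most $1/m$. As in case (b) above, $1\ge\mathbb E[Se^{-M/m}]$. Jensen's inequality gives part 2.

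**A consequence of property (T).** Put $K=4/\kappa^2$. Let $\nu$ be a finite measure on $\mathbb S^4$ whose absolutely continuous part lives on a set of $\lambda$-measure at most $1/2$. Then

$$
\max_{s\in\Sigma}\|s\nu-\nu\|_1\le2\eta\quad\Longrightarrow\quad|\nu|\le K\eta. \tag{16}
$$

To see this, take a quasi-invariant probability $\mu'$ dominating $\nu+\lambda$. Let $\Gamma$ act unitarily on $L^2(\mu')$ in the usual way, so that $\pi(s)\sqrt{d\nu/d\mu'}=\sqrt{d(s\nu)/d\mu'}$. The positive and negative parts of a real invariant vector are invariant, and their squares are densities of invariant measures. So the invariant vectors are the multiples of $\sqrt{d\lambda/d\mu'}$.

For $\xi=\sqrt{d\nu/d\mu'}$, Cauchy–Schwarz gives $\|\Pi\xi\|^2\le|\nu|/2$. Also $\|\pi(s)\xi-\xi\|^2\le\|s\nu-\nu\|_1$. Now (15) gives (16).

**The structure of null pairs.** Let $(Q,T')$ be any null pair, and put $B_i=\{T_i'\ne T_i\}$. Let $\nu_j$ be the part of $Q$ in layer $j$, and set $q_j=|\nu_j|$ and $\eta_j=\sum_i\nu_j(B_i)$. Let $f(\cdot,j)$ be the $\lambda$-density of the absolutely continuous part of $\nu_j$, and let $a_j$ be a $\lambda$-median of this density.

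Invariance gives $T_i(Q|_{B_i^c})\le Q$. Taking absolutely continuous parts,

$$
f(T_iz)\ge f(z)\qquad\text{for almost every }z\notin B_i. \tag{17}
$$

Let $H_j$ be the union of $\{f(\cdot,j)>a_j\}$ and a $\Gamma$-invariant $\lambda$-null set carrying the singular part of $\nu_j$. By (17), each rotation $T_i$ maps $\nu_j|_{H_j\setminus B_i}$ to a measure dominated by $\nu_j|_{H_j}$. So (16) gives $\nu_j(H_j)\le K\eta_j$.

Let $L_j=\{f(\cdot,j)<a_j\}$. Almost every point outside $L_j$ that a rotation $T_i$ sends into $L_j$ lies in $B_i$ and has density at least $a_j$. So (16), applied to $a_j\lambda|_{L_j}$, gives $a_j\lambda(L_j)\le K\eta_j$. The two bounds together yield

$$
|q_j-a_j|\le K\eta_j. \tag{18}
$$

If $a_{j+1}<a_j$, the set $\{f(\cdot,j)\ge a_j,\ f(\cdot,j+1)\le a_{j+1}\}$ has $\lambda$-measure at least $1/2-\lambda(L_j)$. By (17), the shift has been changed almost everywhere on this part of layer $j$. Hence $\eta_j\ge a_j/2-K\eta_j$, that is,

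$$
a_{j+1}<a_j\quad\Longrightarrow\quad a_j\le2(K+1)\eta_j. \tag{19}
$$

**Separation.** For each observation $Z=(x,j)$, query a uniformly chosen operator $i$ at $Z$. Record $j$ if the answer equals the value $T_i(Z)$ prescribed by our alternative, and record $*$ otherwise. The records have law $p$ under the alternative. Under the null they have law $\tilde q$, where

$$\tilde q_j=q_j-\eta_j/r,\qquad \tilde q_*=\sum_j\eta_j/r.$$

Write $\mathsf H^2(p,\tilde q)=\sum(\sqrt p-\sqrt{\tilde q})^2$ and $d_j=(\sqrt{p_j}-\sqrt{a_j})^2+\eta_j$. Below, implied constants depend only on $K$ and $r$. By (18), $(\sqrt{\tilde q_j}-\sqrt{a_j})^2\le(K+1)\eta_j$. Hence $\sum_jd_j\lesssim\mathsf H^2(p,\tilde q)$.

Put $t=\lceil m^{2/3}\rceil$ and consider a window of $2t$ consecutive indices in $\{0,\ldots,m-1\}$.

- If $a_{j+1}<a_j$ somewhere in the window, then (19) gives $d_j\gtrsim p_j\ge1/(2m)$.
- Otherwise $a$ is nondecreasing in the window. Each of its $t$ pairs $(j,j+t)$ then satisfies
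$$d_j+d_{j+t}\ge\tfrac12(\sqrt{p_j}-\sqrt{p_{j+t}})^2\gtrsim t^2/m^3.$$

Either way, the window contributes at least a constant times $1/m$ to $\sum_jd_j$. There are $\lfloor m/(2t)\rfloor$ disjoint windows. So there is a constant $C$ such that every null satisfies $\mathsf H^2(p,\tilde q)\ge4\gamma$, where $\gamma=m^{-2/3}/C$.

**Part 3.** Following Hoeffding (1965), we test the empirical law $\hat p_n$ of the records. Reject at the first $n$ with

$$
\mathsf H^2(\hat p_n,p)\le\gamma\qquad\text{and}\qquad n\gamma\ge\log(1/\alpha)+(m+3)\log(n+1).
$$

Under a null, the first condition and the triangle inequality force $\mathrm{KL}(\hat p_n\|\tilde q)\ge\mathsf H^2(\hat p_n,\tilde q)\ge\gamma$. By the method of types, this has probability at most $(n+1)^{m+1}e^{-n\gamma}$. The second condition bounds that by $\alpha/(n+1)^2$. Summing over $n\ge1$ gives level $\alpha$.

Under the alternative, the probability that the first condition fails is summable in $n$. Hence $\mathbb EN\le(1+o(1))\log(1/\alpha)/\gamma$ as $\alpha\to0$. ∎
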